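\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite,amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\B}[1]{\bm{\mathrm{#1}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Approximate Least-Squares Recovery of Missing Samples in a Regular Grid with $O((\log\log(N/\eps))^2)$ Arithmetic Operations per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the recovery of a periodic band-limited signal with $P$ coefficients from $M\geq P$ noisy samples, placed arbitrarily in a regular grid of size $N$. For $M=P$, Selva's method gives the missing samples in four FFTs. We present a deterministic method that approximates the least-squares solution for any $M\geq P$ in $O(N(\log\log(N/\eps))^2)$ operations, all set-up included. Its error at each position is at most the largest change that a relative perturbation $\eps$ of the data can produce there. Neither the cost nor this guarantee involves the condition number of the system, which may be exponential in $N$. A variant that adds Selva's four FFTs is exact for noise-free data, and in white noise its variance is within a factor $1+\eps^2$ of the minimum over linear unbiased estimators. The results are asymptotic, with large constants, and assume exact arithmetic with unit-cost exponentials and logarithms.
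\end{abstract}

\section{Introduction}
\label{sec:i}

Packet losses, irregular pilot patterns and interruptions in an acquisition system all leave a signal that is known on only part of its sampling grid. The absent values can be restored if the signal is band-limited and enough samples survive. Usually, more samples survive than are strictly needed, and they carry noise. The surplus should then be spent on reducing the noise, and the standard way to do so is a least-squares fit.

Let $N$, $M$ and $P$ be the numbers of grid positions, known samples and Fourier coefficients. The case $M=P$ is well understood. Selva \cite{Selva} solved it exactly in four FFTs and $O(N)$ further operations, improving on the $O(NP)$ technique of Marvasti et al.\ \cite{Marvasti}. The recent exact DFT algorithms \cite{OpenAI,Yao} lower his bound to $O(N(\log N)^{1-\delta})$, with $\delta\approx 0.003$. There are also approximate solutions based on the fast multipole method \cite{Dutt}. Sums of the kind they require can be accelerated by combining multipole and algebraic algorithms \cite{PRT,Reif}.

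For $M>P$ there is no comparable formula, and the available methods are slower. The normal equations are Toeplitz and can be solved exactly in $O(N\log N+P\log^2P)$ operations \cite{BGY}. Conjugate gradients cost a few FFTs per iteration, but the number of iterations depends on the conditioning \cite{Strohmer}. The direct solver of Wilber, Epperly and Barnett \cite{Wilber} takes $O(M\log^2P\log^2(1/\eps))$ operations in most cases, and assumes that the system has full numerical rank. A long gap in the data violates this assumption. We know of no earlier least-squares method that attains even the order $N\log N$ for all sampling patterns.

The aim of this paper is to remove the restriction $M=P$ from the result in \cite{Selva}, and to do so at a cost below that of one FFT. We approximate the least-squares solution in $O(N(\log\log(N/\eps))^2)$ operations for every pattern, where $\eps$ is measured against the sensitivity of the solution itself. The method rests on two theorems. The first solves the problem when $P$ of the known positions have been singled out as interpolation nodes with moderately sized Lagrange functions. The second finds such nodes within the same budget. It must do so with fewer than $\log N$ operations per node, and this is achieved by moving the nodes in groups.

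Several ingredients are known. Arioli and Duff \cite{Arioli} precondition a least-squares problem with a submatrix of large volume and solve an augmented system. Such submatrices are classically found by exchanges \cite{Knuth} or by the greedy Leja rule \cite{Bos}. Our sweeps with exponential sums follow \cite{GMR}, their embedding in a banded system follows \cite{Ambikasaran}, and the idea of treating nearby interactions algebraically is taken from \cite{PRT,Reif}. For this last reason, we claim no novelty for the approximate bound when $M=P$. The contribution is the case $M>P$.

The rest of this section fixes the notation. Sec.~\ref{sec:tm} states the problem and the main theorem, and Sec.~\ref{sec:fs} describes the fast sums. Secs.~\ref{sec:pm} and \ref{sec:cn} contain the two theorems just mentioned. Sec.~\ref{sec:ca} combines them and compares the outcome with previous methods.

\subsection{Notation and basic concepts}
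\label{sec:n}

The conventions are the following:
\begin{itemize}
\item The symbol `$\equiv$' introduces a definition, and $j$ is the imaginary unit.
\item $I_N\equiv\{0,1,\ldots,N-1\}$, with $N\geq2$. Index sets are given as sorted lists.
\item $\Lambda\equiv2\lceil\log_2N\rceil$, so that $N^2\leq2^\Lambda\leq\e^\Lambda$.
\item $\log^+x\equiv\log\max(1,x)$. In complexity bounds, a logarithm smaller than one is read as one. The constants in $O(\cdot)$ are absolute.
\item Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or the spectral norm.
\item An \emph{operation} is an exact arithmetic operation on complex numbers, a comparison of real numbers, an exponential, a logarithm, or an index operation. Exponentials are charged a constant cost, as in \cite{Selva}.
\end{itemize}

We will use three standard facts about exact computation.
\begin{itemize}
\item[(F1)] For inputs of size at most $m$, each of these tasks takes $O(m\log^2m)$ operations \cite[Ch.~3]{Pan}: expanding a product of linear factors, multiplying a vector by a Vandermonde matrix or its transpose, and evaluating a sum $\sum_ku_k/(x-x_k)$ and its derivative at $m$ points other than its poles.
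\item[(F2)] A positive definite Hankel system of order $m$ can be solved in $O(m\log^2m)$ operations \cite{BGY}.
\item[(F3)] Gaussian elimination with partial pivoting solves a nonsingular block tridiagonal system with blocks of order $r$ in $O(r^3)$ operations per block row.
\end{itemize}

\section{The missing samples problem with redundant data}
\label{sec:tm}

Let $\mathcal B_P$ be the space of signals
\[
s(t)=\sum_{p=0}^{P-1}S_p\e^{j2\pi pt/N},\qquad S_p\in\mathbb C.
\]
We are given a set $J\subset I_N$ of $M\geq P\geq 1$ positions and arbitrary data $\B y=(y_n)_{n\in J}$. In norms, a signal is identified with its vector of samples on $J$. The least-squares fit $s_y$ is the unique element of $\mathcal B_P$ that minimizes $\|\B y-s\|$. Its coefficient vector is $\B V^+\B y$, where $\B V^+$ is the pseudo-inverse of $\B V\equiv[\e^{j2\pi pn/N}]_{n\in J,\,0\leq p<P}$.

The natural scale for the error at position $n$ is
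\[
\kappa(n)\equiv\max\{|s(n)|:\ s\in\mathcal B_P,\ \|s\|\leq1\}.
\]
Since $\B y\mapsto s_y$ is an orthogonal projection, $\kappa(n)$ is the norm of the functional $\B y\mapsto s_y(n)$. Any linear estimator of $s(n)$ that is exact on $\mathcal B_P$ has norm at least $\kappa(n)$. So $\kappa(n)^2$ is the smallest variance of a linear unbiased estimator in white noise of unit variance. Our main result is the following.

\begin{theorem}
\label{th:main}
For every $J$, every $P\leq M$ and every $0<\eps\leq1/2$, the following quantities can be computed by deterministic algorithms, whose outputs are linear in $\B y$. The counts are in the operations of Sec.~\ref{sec:n} and include all work that depends on $J$.
\begin{enumerate}
\item[(a)] For any set $T\subset I_N$, values $\hat s(n)$ such that
\begin{equation}
\label{eq:a}
|\hat s(n)-s_y(n)|\leq\eps\,\kappa(n)\,\|\B y\|,\qquad n\in T,
\end{equation}
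in $O\big(Q(\log\log(N/\eps))^2\big)$ operations, where $Q\equiv|J\cup T|\leq N$.
\item[(b)] Values $\hat s(n)$ such that
\begin{equation}
\label{eq:b}
|\hat s(n)-s_y(n)|\leq\eps\,\kappa(n)\,\|\B y-s_y\|,\qquad n\in I_N,
\end{equation}
in one run of Selva's four-FFT method plus $O\big(N(\log\log(N/\eps))^2\big)$ operations.
\item[(c)] A vector $\hat{\B S}$ such that $\|\hat{\B S}-\B V^+\B y\|\leq\eps\|\B V^+\|\|\B y\|$, in one DFT of size $P$ plus $O\big(M(\log\log(N/\eps))^2\big)$ operations.
\end{enumerate}
\end{theorem}

The right-hand side of (\ref{eq:a}) is exactly the largest change in $s_y(n)$ that a perturbation of $\B y$ of relative size $\eps$ can cause. The right-hand side of (\ref{eq:b}) vanishes for noise-free data and whenever $M=P$. Thus part (b) extends the exact recovery in \cite{Selva}. Besides, (\ref{eq:b}) gives
\[
|\hat s(n)|\leq\kappa(n)\big(\|s_y\|+\eps\|\B y-s_y\|\big)\leq\sqrt{1+\eps^2}\,\kappa(n)\|\B y\|,
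\]
so this unbiased estimator has at most $1+\eps^2$ times the minimum variance. In (a) and (c), $N$ enters the cost only through a double logarithm, and the grid may therefore be extremely fine.

It is convenient to move the problem to the real line. Define
\[
\theta_n\equiv\frac{\pi(2n+1-N)}{2N},\qquad x_n\equiv\frac N\pi\tan\theta_n,\qquad w_n\equiv(\cos\theta_n)^{P-1}.
\]
Since $\cos\theta_n\geq1/N$, we have
\begin{equation}
\label{eq:sep}
x_{n+1}-x_n\geq1,\qquad x_{N-1}-x_0\leq 2N^2/\pi<N^2-\tfrac12,\qquad N^{-(P-1)}\leq w_n\leq1 .
\end{equation}
Now, $\e^{j2\pi pn/N}$ is a multiple of $\e^{2jp\theta_n}$ by a factor independent of $n$, and
\[
\e^{2jp\theta_n}=\e^{j(P-1)\theta_n}w_n(1+j\tan\theta_n)^p(1-j\tan\theta_n)^{P-1-p}.
\]
Hence the samples of the signals in $\mathcal B_P$ are precisely the sequences $\e^{j(P-1)\theta_n}w_ng(x_n)$, with $g$ a polynomial of degree less than $P$. We remove the phase factor from the data and restore it in the output, which alters no norm. From now on, a signal is a sequence $w_ng(x_n)$.

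For a set of nodes $K\subset J$ with $|K|=P$, define the real weights
\[
\psi_n\equiv w_n\prod_{k\in K\setminus\{n\}}(x_n-x_k),\qquad n\in I_N .
\]
They play the role that the erasure polynomial has in \cite{Selva}. Let $\ell_k$, $k\in K$, be the signal that equals one at $k$ and zero at the other nodes. Then
\begin{equation}
\label{eq:lag}
\ell_k(n)=\frac{\psi_n}{\psi_k(x_n-x_k)},\qquad n\notin K.
\end{equation}
We say that $K$ is \emph{$E$-balanced} if
\[
|\psi_n|\leq\e^E|\psi_k|\qquad\text{for all }n\in J\setminus K,\ k\in K.
\]
For $E\geq0$, this implies $|\ell_k(n)|\leq\e^E$ on $J$. Nothing is required at the missing positions.

\section{Fast sums over the sampling positions}
\label{sec:fs}

We need two approximations, which are derived in Ap.~\ref{ap:1}.

\begin{lemma}
\label{le:exp}
Let $B\geq\Lambda$, and let $f(t)$ be $1/t$ or $\log t$. In $O(B^4)$ operations, one can compute real numbers $c_i$ and $\lambda_i>0$, $1\leq i\leq r$, nonreal poles $\zeta_\mu$, $1\leq\mu\leq r'$, and functions $\rho_i(t)=\sum_\mu d_{i\mu}/(t-\zeta_\mu)$, real for real $t$, such that $r,r'=O(B^2)$ and
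\begin{align}
\Big|f(t)-\sum_ic_i\e^{-\lambda_it}\Big|&\leq\tfrac12\e^{-B},&&1\leq t\leq N^2,\label{eq:exp}\\
|\rho_i(t)-\e^{-\lambda_it}|&\leq\frac{\e^{-B}}{6+6\sum_{i'}|c_{i'}|},&&\tfrac12\leq t\leq N^2.\label{eq:rat}
\end{align}
\end{lemma}

Fix an integer $H=\Theta(B^6)$ such that $H\geq(r+r')^3$ for both choices of $f$. Given $\Omega\subset I_N$, cut it into blocks $\Omega_1,\ldots,\Omega_{\bar v}$ of $H$ consecutive elements, the last one possibly shorter. Let $z_v$ be the midpoint between the last $x_n$ of $\Omega_v$ and the first of $\Omega_{v+1}$. Place $z_0$ and $z_{\bar v}$ at distance $1/2$ outside the extreme points. With rows indexed by $n\in\Omega_v$ and columns by $i$, define
\[
\B R_v^-\equiv[\rho_i(x_n-z_{v-1})],\quad\B R_v^+\equiv[\rho_i(z_v-x_n)],\quad
\B\Delta_v\equiv\diag(\e^{-\lambda_i(z_v-z_{v-1})}),\quad\B C\equiv\diag(c_i).
\]
For $n\in\Omega_v$ and $k\in\Omega_{v'}$ with $v>v'$, let $\tilde f(n,k)$ be the $(n,k)$ entry of
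\begin{equation}
\label{eq:ft}
\B R_v^-\,\B C\,\B\Delta_{v-1}\cdots\B\Delta_{v'+1}(\B R_{v'}^+)^T .
\end{equation}

\begin{lemma}
\label{le:sum}
We have $|\tilde f(n,k)-f(x_n-x_k)|\leq\e^{-B}$. For any vector $\B u$ on $\Omega$, the sums $\sum_k\tilde f(n,k)u_k$ over the blocks preceding that of $n$, and $\sum_k\tilde f(k,n)u_k$ over the blocks following it, can be computed for all $n\in\Omega$ in $O((|\Omega|+H)\log^2B)$ operations.
\end{lemma}

\begin{proof}
If each $\rho_i(t)$ were $\e^{-\lambda_it}$, the entry of (\ref{eq:ft}) would be $\sum_ic_i\e^{-\lambda_i(x_n-x_k)}$. All the exponential factors lie in $[0,1]$, so by (\ref{eq:sep}) and (\ref{eq:rat}) the actual entry differs from this sum by at most $\e^{-B}/2$. The bound follows from (\ref{eq:exp}).

Let $\B u_v$ be the part of $\B u$ on $\Omega_v$. The first sums are $\B R_v^-\B C\B\alpha_{v-1}$, where $\B\alpha_0=\B0$ and $\B\alpha_v=\B\Delta_v\B\alpha_{v-1}+(\B R_v^+)^T\B u_v$. The second sums are obtained by the mirror-image sweep. A product by $\B R_v^\pm$ or its transpose consists of a product by $[d_{i\mu}]$ and a partial fraction sum. By (F1), it costs $O(H\log^2H)$.
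\end{proof}

\section{Proposed method for fixed interpolation nodes}
\label{sec:pm}

The next theorem solves the problem once a balanced set of nodes is available.

\begin{theorem}
\label{th:solve}
Let $K$ be $E$-balanced, with $E\geq\Lambda$, and set $B\equiv E+\log(8N^3/\eps)$. Values satisfying (\ref{eq:a}) can be computed in $O((Q+B^6)\log^2B)$ operations.
\end{theorem}

The method uses the blocks of $\Omega\equiv J\cup T$, and $\B y$ is extended to $\Omega$ by zeros. Take $f(t)=1/t$, and let $q(n,k)$ be the antisymmetric kernel that equals $1/(x_n-x_k)$ for distinct $n,k$ in the same block, and $\tilde f(n,k)$ when the block of $n$ follows that of $k$. The steps are these:
\begin{enumerate}
\item Compute approximations $\tilde\psi_n$ to the weights, $n\in\Omega$. Set $a_n\equiv\tilde\psi_n$ on $J\setminus K$ and $b_n\equiv1/\tilde\psi_n$ on $K$, both sequences being zero elsewhere.
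\item Solve $(\B I+\tilde{\B A})\B u=\B y$, where $\tilde A_{nk}\equiv(a_nb_k+b_na_k)\,q(n,k)$.
\item Return $\hat s(n)\equiv u_n$ if $n\in K$, and $\hat s(n)\equiv\tilde\psi_n\sum_{k\in K}q(n,k)b_ku_k$ otherwise.
\end{enumerate}

Note that $\tilde{\B A}$ is real and antisymmetric, so $\|(\B I+\tilde{\B A})^{-1}\|\leq1$ for every pattern. This is why the conditioning of $\B V$ plays no part. The bound $E$ only determines the accuracy required from the kernel, and the cost per sample depends on it through $\log^2 B$.

\begin{proof}[Proof of Theorem \ref{th:solve}]
\emph{Weights.} The sign of $\psi_n$ is the parity of the number of nodes above $n$. In $\log|\psi_n|$, the contribution of the nodes in the block $\Omega_v$ of $n$ is computed exactly by (F1), evaluating $\prod_{k\in K\cap\Omega_v}(x-x_k)$ or its derivative at $x_n$. The other contributions are given by Lemma~\ref{le:sum} with $f=\log$. Thus $\tilde\psi_n$ has the correct sign and $|\log(\tilde\psi_n/\psi_n)|\leq N\e^{-B}$. Also, $q(n,k)$ approximates $1/(x_n-x_k)$ with relative error at most $N^2\e^{-B}$. Since $2N\leq N^2$, (\ref{eq:lag}) yields
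\begin{equation}
\label{eq:rel}
|\tilde\psi_nq(n,k)b_k-\ell_k(n)|\leq\eta\,|\ell_k(n)|,\qquad\eta\equiv4N^2\e^{-B},
\end{equation}
for $k\in K$ and $n\in\Omega\setminus K$.

\emph{Error.} Let $\B A$ be the matrix with $A_{nk}=-A_{kn}=\ell_k(n)$ for $n\in J\setminus K$ and $k\in K$, and zeros elsewhere. From (\ref{eq:rel}), we have $\|\B A-\tilde{\B A}\|\leq\eta M\e^E$. Since $\|\B u\|\leq\|\B y\|$, it follows that
\[
(\B I+\B A)\B u=\B y',\qquad\|\B y'-\B y\|\leq\eta M\e^E\|\B y\| .
\]
Put $s\equiv\sum_{k\in K}u_k\ell_k$. The rows $n\in J\setminus K$ of this system say that $u_n=y'_n-s(n)$. The rows $k\in K$ then say that $\sum_{n\in J}\ell_k(n)(y'_n-s(n))=0$. These are the normal equations for the data $\B y'$, so $s=s_{y'}$ and
\[
|s(n)-s_y(n)|\leq\eta M\e^E\kappa(n)\|\B y\| .
\]
Next, $|\ell_k(n)|\leq\kappa(n)\|\ell_k\|\leq\kappa(n)\sqrt M\e^E$ at every position. Using (\ref{eq:rel}) again,
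\[
|\hat s(n)-s(n)|\leq\eta\sum_{k\in K}|\ell_k(n)||u_k|\leq\eta M\e^E\kappa(n)\|\B y\| .
\]
The two bounds add up to (\ref{eq:a}), because $2\eta M\e^E\leq8N^3\e^{E-B}=\eps$.

\emph{Cost.} Steps 1 and 3 meet the stated bound by (F1) and Lemma~\ref{le:sum}. For step 2, let $\B D_v$ be the diagonal block of $\B I+\tilde{\B A}$ on $\Omega_v$. It is invertible, being the identity plus a real antisymmetric matrix. With $\B a_v,\B b_v$ the parts of the sequences $a_n,b_n$ on $\Omega_v$, define
\[
\B F_v^\pm\equiv[\diag(\B a_v)\B R_v^\pm,\ \diag(\B b_v)\B R_v^\pm],\quad
\B\Gamma\equiv\begin{bmatrix}\B0&\B C\\\B C&\B0\end{bmatrix},\quad
\bar{\B\Delta}_v\equiv\begin{bmatrix}\B\Delta_v&\B0\\\B0&\B\Delta_v\end{bmatrix}.
\]
By (\ref{eq:ft}) and antisymmetry, the system in step 2 is equivalent to
\begin{align}
\B\alpha_v&=\bar{\B\Delta}_v\B\alpha_{v-1}+(\B F_v^+)^T\B u_v,\qquad
\B\beta_v=\bar{\B\Delta}_v\B\beta_{v+1}+(\B F_v^-)^T\B u_v,\label{eq:st}\\
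\B u_v&=\B D_v^{-1}\big(\B y_v-\B F_v^-\B\Gamma\B\alpha_{v-1}+\B F_v^+\B\Gamma\B\beta_{v+1}\big),\label{eq:uv}
\end{align}
with $\B\alpha_0=\B\beta_{\bar v+1}=\B0$. Substituting (\ref{eq:uv}) into (\ref{eq:st}) gives a block tridiagonal system in the pairs $(\B\alpha_v,\B\beta_v)$, with blocks of order $4r$. Its solutions correspond one-to-one with those of step 2, so it is nonsingular.

We show in Ap.~\ref{ap:2} that $O(H\log^2H)$ operations suffice to apply $\B D_v^{-1}$ to a vector, and also to form the four matrices
\begin{equation}
\label{eq:four}
(\B F_v^\pm)^T\B D_v^{-1}\B F_v^\pm ,
\end{equation}
where the signs are independent. Hence we can set up the tridiagonal system at this cost per block, solve it by (F3) in $O(r^3)=O(H)$ operations per block, and recover $\B u$ from (\ref{eq:uv}). There are at most $1+Q/H$ blocks, and $H=\Theta(B^6)$.
\end{proof}

\section{Computation of the interpolation nodes}
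\label{sec:cn}

Consider the volume
\[
\vol(K)\equiv\big|\det[w_nx_n^p]_{n\in K,\,0\leq p<P}\big|=\prod_{k\in K}w_k\prod_{\substack{k,k'\in K\\k<k'}}(x_{k'}-x_k).
\]
Replacing the node $k$ with $n\in J\setminus K$ multiplies it by $|\ell_k(n)|$. So a set of maximum volume is $\Lambda$-balanced. Theorem~\ref{th:solve} tolerates any power of $\Lambda$ in place of $\Lambda$, and we exploit this margin to find the nodes quickly.

\begin{theorem}
\label{th:nodes}
For every $J$ and $P\leq M$, an $E$-balanced set $K\subset J$ of $P$ nodes, with $\Lambda\leq E=O(\Lambda^{14})$, can be computed deterministically in $O((M+\Lambda^6)\log^2\Lambda)$ operations.
\end{theorem}

The procedure has three stages:
\begin{enumerate}
\item Divide $J$ into groups on which $\log|\psi_n|$ varies little, whatever the choice of $K$.
\item Build an initial set greedily, inserting a whole group at a time.
\item Exchange single nodes for as long as an exchange with a very large gain in volume is found.
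\end{enumerate}
The last two stages make only $O(1+M/\Lambda^6)$ moves, and each move costs $O(\Lambda^5)$ operations.

\begin{proof}[Proof of Theorem \ref{th:nodes}]
If $M=P$, take $K=J$. Assume $M>P$. For a set $K\subset J$ of any size, define
\[
U_K(n)\equiv\log w_n+\sum_{k\in K}\log^+|x_n-x_k| .
\]
Each term of the sum lies in $[0,\Lambda]$, and $U_K(n)=\log|\psi_n|$ when $|K|=P$.

\emph{Groups.} Consider
\[
W(n)\equiv-\sgn(\theta_n)\log w_n+\sum_{k\in J}\sgn(n-k)\log^+|x_n-x_k| .
\]
Each term is nondecreasing in $n$, and its increments dominate in modulus those of the corresponding term without the sign. Therefore, for every $K\subset J$,
\begin{equation}
\label{eq:W}
|U_K(n')-U_K(n)|\leq W(n')-W(n),\qquad n<n'.
\end{equation}
By (\ref{eq:sep}), the total increase of $W$ is at most $3M\Lambda$.

Apply Lemma~\ref{le:sum} with $\Omega=J$, $B=\Lambda$, $f=\log$ and $u_k=1$, and let $h\equiv H+1=\Theta(\Lambda^6)$. Omitting the terms with $k$ in the block of $n$, we obtain $\tilde W(n)$, $n\in J$, with
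\[
|\tilde W(n)-W(n)|\leq H\Lambda+M\e^{-\Lambda}\leq h\Lambda .
\]
Now scan $J$ in increasing order. Start a new group at $n$ if the current group has $h$ elements, or if $\tilde W(n)$ exceeds the value of $\tilde W$ at the first element of the current group by more than $3h\Lambda$. Within a group, $W$ varies by at most $5h\Lambda$. Each break of the second kind accounts for an increase of $W$ larger than $h\Lambda$. So the number of groups $J_i$ is at most $1+4M/h$.

The \emph{site} $\xi_i$ of $J_i$ is the point $x_{n_i}$, where $n_i$ is the first element of $J_i$. The set $K$ will always consist of the first $m_i$ elements of each $J_i$. Define
\[
\bar U_i\equiv\log w_{n_i}+\sum_{i'\neq i}m_{i'}\log|\xi_i-\xi_{i'}| .
\]
The function $x\mapsto\log^+|\xi_i-x|$ has total variation at most $2\Lambda$ on $[x_0,x_{N-1}]$, and the groups occupy disjoint intervals. Moving every node to its site thus changes $U_K(n_i)$ by at most $2h\Lambda$. Together with (\ref{eq:W}), this gives
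\begin{equation}
\label{eq:bar}
|U_K(n)-\bar U_i|\leq7h\Lambda,\qquad n\in J_i .
\end{equation}

\emph{Evaluation of $\bar U_i$.} An \emph{update} is a change of one count $m_i$ by at most $h$. Take the exponential sum (\ref{eq:exp}) for $f=\log$ and $B=\Lambda$, and build a balanced binary tree on the sorted sites. Consider a vertex whose sites run from $\xi'$ to $\xi''$. For each of the $O(\Lambda^2)$ exponents $\lambda$, it stores the sums of $m_i\e^{-\lambda(\xi_i-\xi')}$ and of $m_i\e^{-\lambda(\xi''-\xi_i)}$ over those sites. An update affects $O(\Lambda)$ vertices, and the sites on either side of a given one are a disjoint union of $O(\Lambda)$ subtrees. Hence $O(\Lambda^3)$ operations suffice for an update, or to evaluate any $\bar U_i$ with error at most $M\e^{-\Lambda}\leq1$.

\emph{Tracking the extreme groups.} Call a site \emph{open} if $m_i<|J_i|$ and \emph{occupied} if $m_i>0$. Bisect $[\xi_1,\xi_1+2^\Lambda)$ repeatedly into half-open \emph{cells}, down to length one. A cell of length one contains at most one site. Only the cells that contain sites are stored, and there are $O(\Lambda)$ of them per site.

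Each stored cell keeps a counter and two candidates, if such sites exist: an open site with large $\bar U_i$ and an occupied site with small $\bar U_i$. To \emph{refresh} a cell is to evaluate $\bar U_i$ at the candidates of its children and keep the best of each kind. A cell of length one simply records the state of its site. Initially, all the cells are refreshed in order of increasing length.

An update at site $\xi$ is \emph{near} a cell $\mathcal A$ of length $|\mathcal A|$ if $\dist(\xi,\mathcal A)\leq|\mathcal A|$. This holds for at most four cells of each length. After the update, increase by one the counter $\nu$ of each stored cell $\mathcal A$ of this kind. Then, for each depth $d=0,\ldots,\log_2|\mathcal A|$, mark the cell number $\nu\bmod2^d$ among the $2^d$ descendants of $\mathcal A$ at depth $d$. Finally, refresh the marked cells that are stored, in order of increasing length. There are $O(\Lambda^2)$ marks, each located in $O(\Lambda)$ steps, so the update costs $O(\Lambda^5)$ operations.

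We claim that, after every update, the candidates of a cell of length $2^l$ have values $\bar U_i$ within $l(2h\Lambda+2)$ of the corresponding extremes in that cell. To see this, fix a cell $\mathcal C$ and consider the updates since its last refresh. None of them is near $\mathcal C$, since it would have marked $\mathcal C$ at depth zero. In particular, no site in $\mathcal C$ has changed state, which proves the claim for $l=0$.

Assign each of these updates to the smallest ancestor $\mathcal A$ of $\mathcal C$ that it is near, and write $|\mathcal A|=2^d|\mathcal C|$, $d\geq1$. The update is not near the child of $\mathcal A$ that contains $\mathcal C$, so its distance to $\mathcal C$ exceeds $2^{d-1}|\mathcal C|$. It therefore changes any difference $\bar U_i-\bar U_{i'}$ between sites of $\mathcal C$ by at most $h2^{1-d}$. Fewer than $2^d$ updates are assigned to $\mathcal A$, because $2^d$ consecutive values of its counter would have marked $\mathcal C$. Summing over the ancestors, the differences within $\mathcal C$ have drifted by at most $2h\Lambda$. The last refresh itself lost at most $2$ relative to the candidates of the children, which were already up to date. The claim follows by induction on $l$.

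Set $E_0\equiv20h\Lambda^2$. By the claim for the largest cell and by (\ref{eq:bar}), every $n\notin K$ in the group of its open candidate and every $k\in K$ in the group of its occupied candidate satisfy
\begin{equation}
\label{eq:ext}
U_K(n)\geq\max_{J\setminus K}U_K-(E_0-h\Lambda),\qquad U_K(k)\leq\min_KU_K+E_0 .
\end{equation}
Evaluating $\bar U_i$ at these two sites estimates $U_K(n)-U_K(k)$ with error at most $14h\Lambda+2\leq E_0$.

\emph{Greedy stage.} Start with $K=\emptyset$. Repeatedly insert the whole group of the open candidate, truncating the last group so that $|K|=P$. This takes at most one update per group. List the nodes as $k_1,\ldots,k_P$ in order of insertion, and let $K_p$ contain the first $p$ of them. Inserting up to $h$ nodes raises every value of $U_K$ by an amount in $[0,h\Lambda]$. So (\ref{eq:ext}) gives
\begin{equation}
\label{eq:leja}
U_{K_p}(k_{p+1})\geq\max_{J\setminus K_p}U_{K_p}-E_0,\qquad0\leq p<P .
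\end{equation}
In the determinant that defines the volume, we may replace $x^p$ with the monic polynomial $\prod_{i\leq p}(x-x_{k_i})$. The entry in row $n$ and column $p$ is then zero if $n\in K_p$, and has modulus $\exp U_{K_p}(n)$ otherwise. For the set $K_P$ the matrix is triangular, so $\vol(K_P)=\prod_p\exp U_{K_p}(k_{p+1})$. For any other $P$-element set $K'\subset J$, the permutation expansion and (\ref{eq:leja}) give
\begin{equation}
\label{eq:gap}
\vol(K')\leq P!\,\e^{PE_0}\vol(K_P)\leq\e^{2PE_0}\vol(K_P).
\end{equation}

\emph{Exchange stage.} Let $n$ be the first free element in the group of the open candidate, and $k$ the last node in the group of the occupied candidate. If the estimate of $U_K(n)-U_K(k)$ exceeds $(h+2)E_0$, replace $k$ with $n$ and repeat. Otherwise, stop. An exchange involves two different groups and takes two updates. By (\ref{eq:lag}), it increases $\log\vol(K)$ by
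\[
U_K(n)-U_K(k)-\log|x_n-x_k|\geq(h+1)E_0-\Lambda\geq hE_0 .
\]
So, by (\ref{eq:gap}), there are at most $2P/h$ exchanges. On stopping, $U_K(n)-U_K(k)\leq(h+3)E_0$, and (\ref{eq:ext}) shows that $K$ is $E$-balanced with
\[
E\equiv(h+5)E_0=O(\Lambda^{14}).
\]

The grouping costs $O((M+\Lambda^6)\log^2\Lambda)$ operations. The initialization costs $O(\Lambda^4)$ per group, and the $O(1+M/h)$ updates cost $O(M+\Lambda^5)$ in all.
\end{proof}

\section{Complexity analysis}
\label{sec:ca}

\subsection{Total cost}

We can now add up the costs of the two procedures.

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) With the value of $E$ in Theorem~\ref{th:nodes}, we have $B=O(\Lambda^{14}+\log(1/\eps))$ in Theorem~\ref{th:solve}. Hence $\log B=O(\log\log(N/\eps))$. The counts are the following:
\begin{itemize}
\item Selection of the nodes: $O((M+\Lambda^6)\log^2\Lambda)$.
\item Weights, linear system and output values: $O((Q+B^6)\log^2B)$.
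\end{itemize}
If $Q\geq B^6$, their sum is $O(Q\log^2B)$, as required. If $Q<B^6$, we solve the problem exactly instead. The normal equations for the polynomial $g$ have the positive definite Hankel matrix $[\sum_{n\in J}w_n^2x_n^{p+p'}]_{p,p'}$. By (F1) and (F2), forming and solving them and evaluating the solution take $O(Q\log^2Q)=O(Q\log^2B)$ operations. No choice in either case depends on $\B y$, and the output is linear in it.

(b) Compute $K$ by Theorem~\ref{th:nodes}. Selva's method \cite[Theorems 1 and 2]{Selva} gives exactly, on all of $I_N$, the signal $s_0$ that equals $\B y$ on $K$. It takes $O(N)$ operations and four DFTs of size $N$, given a table that depends only on $N$.

Apply Theorem~\ref{th:solve} to the data $\B y-s_0$, with $T=I_N$ and tolerance $\eps/(2M\e^E)$, and add $s_0$ to the result. The order of $B$ is unchanged. (If $N<B^6$, use the exact solution as in (a).) The least-squares fit of these data is $s_y-s_0$. With $\B d\equiv\B y-s_y$, we have $\B y-s_0=\B d-\sum_{k\in K}d_k\ell_k$, and so $\|\B y-s_0\|\leq2M\e^E\|\B d\|$. This proves (\ref{eq:b}).

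(c) Refine the grid by the factor $P$, so that it contains the $P$ equispaced instants $iN/P$, $0\leq i<P$. Apply (a) to these instants with tolerance $\eps/\sqrt P$. Here $Q\leq2M$ and the new grid size is at most $N^2$. Every $s\in\mathcal B_P$ satisfies $|s(t)|\leq\sqrt P\|\B V^+\|\|s\|$, so each computed value has error at most $\eps\|\B V^+\|\|\B y\|$. The coefficients are the DFT of these $P$ values divided by $P$, and Parseval's identity gives the result.
\end{proof}

\subsection{Comparison with previous methods}

Table~\ref{tab:1} lists the complexity orders when $M$ and $P$ are proportional to $N$ and $\eps$ is a fixed negative power of $N$. The bound in Theorem~\ref{th:main}(a) keeps the same order for $\eps=\exp(-(\log N)^c)$ with any constant $c$. It is $o(N\log N)$ whenever $\log\log(1/\eps)=o(\sqrt{\log N})$.

\begin{table}[t]
\caption{Operation counts for $M,P=\Theta(N)$ and $\eps=N^{-c}$. The DFT algorithms in \cite{OpenAI,Yao} reduce the first two counts by a factor $(\log N)^\delta$, $\delta\approx0.003$.}
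\label{tab:1}
\centering
\begin{tabular}{l|l|l|l}
Method&Samples&Solution&Order\\\hline
Selva \cite{Selva}&$M=P$&exact&$N\log N$\\
Toeplitz normal equations \cite{BGY}&$M\geq P$&exact&$N\log^2N$\\
Hierarchical solver \cite{Wilber}&$M\geq P$&approximate, full numerical rank assumed&$N\log^4N$\\
Theorem \ref{th:main}(a)&$M\geq P$&approximate, bound (\ref{eq:a}), any pattern&$N(\log\log N)^2$
\end{tabular}
\end{table}

The independence from the conditioning matters already for a single long gap. Let $N=4P$ and $J=\{P,\ldots,3P\}$, and consider
\[
s(t)=\Big(\frac{1+\e^{j2\pi t/N}}2\Big)^{P-1}.
\]
Its coefficients add up to one, while $|s(n)|\leq2^{-(P-1)/2}$ on $J$. Since $\|\B V\|\geq\sqrt M$, the condition number of $\B V$ is at least $2^{(P-1)/2}/\sqrt P$. A solver that is only known to perturb $\B V$ by $\eps\|\B V\|$ needs $\log(1/\eps)=\Omega(N)$ just to guarantee that the rank is preserved. Theorem~\ref{th:main}(a), on the other hand, applies with any $\eps$. For instance, it gives the fitted values on $J$, where $\kappa(n)\leq1$, with error at most $\eps\|\B y\|$.

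\section{Conclusions}

We have extended the FFT solution of the missing samples problem to redundant, noisy data. For every sampling pattern, the least-squares solution can be approximated within $\eps\kappa(n)\|\B y\|$ at each position in $O(N(\log\log(N/\eps))^2)$ operations. With four additional FFTs, the recovery is also exact for noise-free data. The counts refer to exact arithmetic, and we have not analyzed the round-off errors. The block lengths in the proofs are high powers of $\log(N/\eps)$, so we make no claim of a gain at practical sizes. We leave open whether $O(N)$ operations suffice for fixed $\eps$.

\appendices

\section{Proof of Lemma \ref{le:exp}}
\label{ap:1}

We use the following error bound for the trapezoidal rule \cite[Th.~5.1]{TW}. Let $F$ be analytic in the strip $|\mathrm{Im}\,u|<a$, tend to zero uniformly as $|u|\to\infty$ in it, and have absolute integral at most $L$ along every horizontal line in it. Then, for $\tau>0$,
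\begin{equation}
\label{eq:trap}
\Big|\tau\sum_{i\in\mathbb Z}F(i\tau)-\int_{-\infty}^\infty F(u)\,du\Big|\leq\frac{2L}{\e^{2\pi a/\tau}-1}.
\end{equation}
We always take $a=\pi/8$.

For $t\geq1$, $1/t$ is the integral of $F(u)=\exp(u-t\e^u)$, and $L\leq1/\cos(\pi/8)$. Let $\tau=1/(CB)$ for a large constant $C$, and keep the $O(B^2)$ terms with $|i\tau|\leq CB$. The omitted terms add up to $O(\e^{-CB})$. With $\lambda_i=\e^{i\tau}$, we obtain
\[
\frac1t=\tau\sum_i\lambda_i\e^{-\lambda_it}+O(\e^{-CB}).
\]
Integration from $1$ to $t\leq N^2$ gives
\[
\log t=\gamma-\tau\sum_i\e^{-\lambda_it}+O(N^2\e^{-CB}),\qquad\gamma\equiv\tau\sum_i\e^{-\lambda_i}=O(CB).
\]
Replacing $\gamma$ with $\gamma\exp(-\e^{-CB}t)$ adds an error of at most $\gamma N^2\e^{-CB}$. Since $N^2\leq\e^B$, (\ref{eq:exp}) holds for both functions if $C$ is large enough. In both cases, all the exponents are at least $\e^{-CB}$ and $\sum_i|c_i|=O(\e^{2CB})$.

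Now let $\lambda\geq\e^{-CB}$ and $t\geq1/2$. Cauchy's formula on the boundary of the sector $|\arg\zeta|<\pi/4$ reads
\[
\e^{-\lambda t}=\frac1{2\pi j}\int_{-\infty}^\infty\big(Y(\e^{u-j\pi/4})-Y(\e^{u+j\pi/4})\big)\,du,\qquad
Y(\zeta)\equiv\frac{\zeta\e^{-\lambda\zeta}}{\zeta-t}.
\]
For $|\mathrm{Im}\,u|<\pi/8$, the points $\zeta=\e^{u\pm j\pi/4}$ satisfy $\pi/8<|\arg\zeta|<3\pi/8$. Hence $|\zeta-t|\geq\max(|\zeta|,t)/3$ and $\mathrm{Re}\,\zeta\geq|\zeta|/3$, and therefore
\[
|Y(\zeta)|\leq3\min(1,2|\zeta|)\,\e^{-\lambda|\zeta|/3}.
\]
So (\ref{eq:trap}) applies with $L=O(CB)$. Use the step $1/(C'B)$ and truncate to $|u|\leq C'B$, where $C'\geq2C$. The omitted terms are $O(\e^{-|u|})$, and the total error is $O(CB\e^{-C'B})$. This gives (\ref{eq:rat}) for a large enough constant $C'$. As a function of $t$, the sum is a combination of fractions $1/(t-\zeta_\mu)$, whose $O(B^2)$ poles are nonreal and independent of $\lambda$. It is real for real $t$ by conjugate symmetry. Each of the $O(B^4)$ coefficients takes $O(1)$ operations.

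\section{Computation of $\B D_v^{-1}$ times a vector and of (\ref{eq:four})}
\label{ap:2}

We drop the index $v$. Let $K'$ be the set of nodes in the block. If it is empty, then $\B D=\B I$. Otherwise, ordering the nodes first,
\[
\B D=\begin{bmatrix}\B I&-\B L^T\\\B L&\B I\end{bmatrix},\qquad
\B L\equiv\Big[\frac{a_nb_k}{x_n-x_k}\Big]_{n\notin K',\,k\in K'} .
\]
Products by $\B L$ and $\B L^T$ are covered by (F1). So applying $\B D^{-1}$ or $\B D^{-T}$ reduces to solving a system with matrix $\B I+\B L^T\B L$.

Let $\omega(x)\equiv\prod_{k\in K'}(x-x_k)$. Put $\gamma_k\equiv1/(b_k\omega'(x_k))$ for $k\in K'$, and $\gamma_n\equiv a_n/\omega(x_n)$ for the other indices in the block. If $g$ is a polynomial of degree less than $|K'|$, the partial fraction expansion of $g/\omega$ shows that $\B L$ maps the vector $(\gamma_kg(x_k))_k$ to $(\gamma_ng(x_n))_n$. Hence, with the invertible matrix $\B Z\equiv[\gamma_kx_k^p]_{k\in K',\,0\leq p<|K'|}$,
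\[
\B H\equiv\B Z^T(\B I+\B L^T\B L)\B Z=\Big[\sum_n\gamma_n^2x_n^{p+p'}\Big]_{p,p'},
\]
where the sum runs over the whole block. This is a positive definite Hankel matrix, and its entries are obtained by (F1). Since $(\B I+\B L^T\B L)^{-1}=\B Z\B H^{-1}\B Z^T$, (F1) and (F2) give the cost $O(H\log^2H)$.

For (\ref{eq:four}) we cannot afford one such solution per column. We use instead the displacement structure of $\B D$, a standard tool for Cauchy-like matrices \cite{Pan}. Define
\[
\B X\equiv\diag(x_n),\qquad\B G\equiv[\B a,\ \B b],\qquad\B\Sigma\equiv\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Since $a_nb_n=0$, we have $\B X\B D-\B D\B X=\B G\B\Sigma\B G^T$. Consequently, for any $\sigma$ and $\sigma'$,
\begin{equation}
\label{eq:disp}
\B D^{-1}(\B X-\sigma'\B I)-(\B X-\sigma\B I)\B D^{-1}=\B D^{-1}\B G\B\Sigma\B G^T\B D^{-1}+(\sigma-\sigma')\B D^{-1}.
\end{equation}
For nonreal $\sigma$, let $\B G_\sigma\equiv(\B X-\sigma\B I)^{-1}\B G$, and consider the $2\times2$ matrices
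\[
\B\Phi(\sigma)\equiv\B G_\sigma^T\B D^{-1}\B G,\qquad
\B\Psi(\sigma)\equiv\B G^T\B D^{-1}\B G_\sigma,\qquad
\B\Theta(\sigma,\sigma')\equiv\B G_\sigma^T\B D^{-1}\B G_{\sigma'} .
\]
Multiplying (\ref{eq:disp}) by $\B G_\sigma^T$ on the left and by $\B G_{\sigma'}$ on the right, we get
\[
(\sigma-\sigma')\B\Theta(\sigma,\sigma')=\B\Phi(\sigma)-\B\Psi(\sigma')-\B\Phi(\sigma)\B\Sigma\B\Psi(\sigma').
\]
Differentiation in $\sigma$ at $\sigma=\sigma'$ gives $\B\Theta(\sigma,\sigma)=\B\Phi'(\sigma)(\B I-\B\Sigma\B\Psi(\sigma))$.

The columns of $\B F^\pm$ are known linear combinations of the columns of $\B G_\sigma$, where $\sigma$ ranges over the $2r'$ points $z_{v-1}+\zeta_\mu$ and $z_v-\zeta_\mu$. Four solutions give $\B D^{-1}\B G$ and $\B D^{-T}\B G$. The entries of $\B\Phi$ and $\B\Psi$ are then known partial fraction sums with at most $H$ terms. By (F1), we evaluate $\B\Phi$, $\B\Phi'$ and $\B\Psi$ at the $2r'$ points in $O(H\log^2H)$ operations. The last two identities give each $\B\Theta(\sigma,\sigma')$ in $O(1)$ operations. Finally, (\ref{eq:four}) follows through dense matrix products of cost $O((r+r')^3)=O(H)$.

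\begin{thebibliography}{99}

\bibitem{Selva}
J. Selva, ``FFT interpolation from nonuniform samples lying in a regular grid,'' arXiv:1408.3717, 2014.

\bibitem{Marvasti}
F. Marvasti, M. Hasan, M. Echhart, and S. Talebi, ``Efficient algorithms for burst error recovery using FFT and other transform kernels,'' \emph{IEEE Trans. Signal Process.}, vol. 47, no. 4, pp. 1065--1075, 1999.

\bibitem{OpenAI}
OpenAI, ``An explicit power saving for the exact discrete Fourier transform,'' preprint, github.com/openai/math, Sept. 2026.

\bibitem{Yao}
Z. Yao and S. Liu, ``A numerical refinement of an exact discrete Fourier transform bound,'' arXiv:2611.01257, 2026.

\bibitem{Dutt}
A. Dutt and V. Rokhlin, ``Fast Fourier transforms for nonequispaced data, II,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 2, 1995.

\bibitem{PRT}
V. Y. Pan, J. H. Reif, and S. R. Tate, ``The power of combining the techniques of algebraic and numerical computing: Improved approximate multipoint polynomial evaluation and improved multipole algorithms,'' in \emph{Proc. 33rd IEEE Symp. Foundations of Computer Science}, 1992.

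\bibitem{Reif}
J. H. Reif, ``Approximate complex polynomial evaluation in near constant work per point,'' \emph{SIAM J. Comput.}, vol. 28, 1999.

\bibitem{BGY}
R. P. Brent, F. G. Gustavson, and D. Y. Y. Yun, ``Fast solution of Toeplitz systems of equations and computation of Pad\'e approximants,'' \emph{J. Algorithms}, vol. 1, pp. 259--295, 1980.

\bibitem{Strohmer}
T. Strohmer, ``Numerical analysis of the non-uniform sampling problem,'' arXiv:math/0010242, 2000.

\bibitem{Wilber}
H. Wilber, E. N. Epperly, and A. H. Barnett, ``Superfast direct inversion of the nonuniform discrete Fourier transform via hierarchically semi-separable least squares,'' arXiv:2404.13223, 2024.

\bibitem{Arioli}
M. Arioli and I. S. Duff, ``Preconditioning linear least-squares problems by identifying a basis matrix,'' \emph{SIAM J. Sci. Comput.}, vol. 37, no. 5, pp. S544--S561, 2015.

\bibitem{Knuth}
D. E. Knuth, ``Semi-optimal bases for linear dependencies,'' \emph{Linear Multilinear Algebra}, vol. 17, 1985.

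\bibitem{Bos}
L. Bos, S. De Marchi, A. Sommariva, and M. Vianello, ``Computing multivariate Fekete and Leja points by numerical linear algebra,'' \emph{SIAM J. Numer. Anal.}, vol. 48, 2010.

\bibitem{GMR}
Z. Gimbutas, N. F. Marshall, and V. Rokhlin, ``A fast simple algorithm for computing the potential of charges on a line,'' arXiv:1907.03873, 2019.

\bibitem{Ambikasaran}
S. Ambikasaran, ``Generalized Rybicki Press algorithm,'' \emph{Numer. Linear Algebra Appl.}, vol. 22, 2015.

\bibitem{Pan}
V. Y. Pan, \emph{Structured Matrices and Polynomials: Unified Superfast Algorithms}. Birkh\"auser, 2001.

\bibitem{TW}
L. N. Trefethen and J. A. C. Weideman, ``The exponentially convergent trapezoidal rule,'' \emph{SIAM Rev.}, vol. 56, no. 3, pp. 385--458, 2014.

\end{thebibliography}

\end{document}
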